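# The approximation thresholds of supermodular allocation and multi-labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning a ground set among $k$ labels so as to maximize a sum of supermodular utilities, or to minimize a sum of submodular costs, where $k$ is part of the input. When every label has its own set function, we determine the optimal approximation ratio for *every* class of functions closed under sums and restrictions. It is the worst ratio between the Hart–Mas-Colell potential of a function in the class and the function itself. It also equals the integrality gap of the Lovász relaxation. This follows from a pointwise theorem for supermodular functions of arbitrary sign: the potential is the largest benchmark that a polynomial time algorithm can guarantee.

We then consider the supermodular multi-labeling (Sup-ML) problem, in which all labels share one function. If that function is a sum of terms on at most $r\ge2$ elements, the optimal ratio is exactly
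$$\alpha_r=\frac{r-1}{(r-1)^2+(\sqrt r-\sqrt{r-1})^2}.$$
All hardness results are reductions from Unique Games.

## 1 Introduction

An instance of the *supermodular multi-labeling* (Sup-ML) problem of Xu, Zhang, Goebel and Lin [22] consists of a ground set $V$, labels $[k]=\{1,\dots,k\}$, disjoint sets $T_1,\dots,T_k$ of pre-labeled elements, and a non-negative supermodular function $g$. One seeks a partition $(S_1,\dots,S_k)$ of $V$ with $T_i\subseteq S_i$ that maximizes $\sum_i g(S_i)$. Throughout this paper, all set functions vanish on the empty set.

Sup-ML abstracts the happy coloring problems of Zhang and Li [24]. If $g(S)$ is the weight of the edges inside $S$, it is the *maximum happy edges* (MHE) problem. If $g(S)$ is the weight of the vertices whose closed neighborhoods lie inside $S$, it is the *maximum happy vertices* (MHV) problem.

Xu et al. rounded the Lovász relaxation within a factor of $2/k$ and gave a matching integrality gap. This ratio vanishes as $k$ grows, whereas MHE keeps a constant ratio. Which property of the set function decides the approximability, and when can an algorithm beat the relaxation?

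To answer these questions, we let each label have its own function. In the *supermodular allocation* (Sup-A) problem, we are given supermodular functions $g_1,\dots,g_k$ on $V$, of any sign, and a non-empty list $L(v)\subseteq[k]$ for each element $v$. A *labeling* gives each element a label from its list. Its value is $\sum_i g_i(S_i)$, where $S_i$ is the set labeled $i$.

Sup-ML is a special case of Sup-A. Conversely, a non-negative instance without lists becomes an instance of Sup-ML if we add one terminal for each label and let $g(S)$ be the sum of $g_i(S\cap V)$ over the labels $i$ whose terminals lie in $S$. Taking $g_i=-f_i$ gives the submodular cost allocation problem [6].

Our answer is stated in terms of the *potential* of Hart and Mas-Colell [12],
$$Pg(S):=\sum_{j=1}^{|S|}\frac1j\,\binom{|S|}{j}^{-1}\sum_{T\subseteq S,\ |T|=j}g(T).\tag{1}$$
This is the set function whose marginal values are the Shapley values of $g$.

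### 1.1 Related research

For MHV, Zhang et al. [23] obtained the ratio $1/(\Delta+1)$ on graphs of maximum degree $\Delta$. The journal version [21] of [22] proves Unique Games-hardness at a ratio of order $\log^2k/k$. Langberg et al. [16] obtained $(2+\sqrt2)/4$ for multiway uncut, and this was extended to MHE in [23].

The rounding of Kleinberg and Tardos [14] has been analyzed separately for several classes of functions. Chekuri and Ene [6] obtained $O(\log|V|)$ for monotone submodular costs, and Etesami [9] treated convex network externalities. For utilities given by non-negatively weighted hypergraphs of rank $r$, Abraham et al. [1] obtained $1/r$. The hardness of set packing [17] matches this up to a constant factor. General submodular costs admit no finite ratio [7].

Two general theories are related to ours. Raghavendra [20] showed that a semidefinite program is optimal for every constraint satisfaction problem (CSP) over a fixed domain, but his theorem gives no formula for the ratio. Ene et al. [8] showed that the basic linear program is optimal for every minimization CSP containing the not-equal predicate. Their reduction relies on heavily weighted equality constraints, which would swamp a maximization objective. For concave coverage, where returns are diminishing, an explicit threshold is given in [3].

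We build on several earlier ideas. The potential bounds the price of stability of Shapley cost sharing [15], and its set cover version guides the local search of Gupta et al. [11]. The coverage profile $1-e^{-t}$ comes from Feige's partition systems [10], and Cardinal et al. [5] used it for a concave objective. Our influence decoding follows Khot et al. [13]. Lemma 12 is related to the bounds on correlated sampling in [2, 4].

### 1.2 Our contributions

Our main result is that the potential is exactly what can be guaranteed in polynomial time (Theorems 8 and 9). Suppose each $g_i$ is a sum of supermodular terms of bounded arity. We deterministically find a labeling whose value is at least the maximum of $\sum_iPg_i(S_i)$ over all labelings. On the other hand, take any supermodular term $h$, and raise $Ph$ on any one non-empty set by any positive amount. The resulting guarantee is NP-hard to achieve.

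It follows that the approximation threshold is $\inf Pg(S)/g(S)$ for every class of supermodular utilities, and $\sup Pf(S)/f(S)$ for every class of submodular costs, monotone or not (Theorem 10). In each case the Lovász relaxation is optimal among all polynomial time algorithms.

When all labels share one function, an algorithm can also profit from giving all unlabeled elements the same label. We analyze this exactly, and prove that the threshold of Sup-ML of rank $r$ is $\alpha_r$ (Theorems 11 and 14). For example, $\alpha_3\approx0.4877$ and $\alpha_4\approx0.3307$, while $\alpha_2$ is the ratio of [16].

We state hardness as NP-hardness, using the proof of the Unique Games Conjecture in the preprint [19]. Without that preprint, the same statements hold assuming the conjecture. The algorithms and the integrality gaps do not depend on it.

### 1.3 Organization

Section 2 presents the relaxation and the rounding. Section 3 constructs the hard instances. Sections 4 and 5 treat Sup-A and Sup-ML, each giving the algorithm first and then the matching bound. Section 6 concludes. Two analytic lemmas are proved in the appendices.

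## 2 Preliminaries

Let $S_p$ be the random subset that keeps each element of $S$ independently with probability $p$. The beta integral turns Eq. (1) into
$$Pg(S)=\int_0^1\mathbb E\,g(S_p)\,\frac{dp}{p}.\tag{2}$$

**Lemma 1.** *If $g$ is supermodular, then $Pg$ is supermodular, the polynomial $p\mapsto\mathbb E\,g(S_p)$ is convex on $[0,1]$, and*
$$\sum_{v\in S}\big(Pg(S)-Pg(S\setminus\{v\})\big)=g(S).$$

*Proof.* For each fixed $Y$, the function $S\mapsto g(S\cap Y)$ is supermodular, so Eq. (2) gives the first claim. The second derivative of $\mathbb E\,g(S_p)$ is a sum of expected second differences of $g$, and these are non-negative. Finally,
$$\sum_{v\in S}\big(\mathbb E\,g(S_p)-\mathbb E\,g((S\setminus\{v\})_p)\big)=p\,\frac{d}{dp}\mathbb E\,g(S_p).$$
Integrating against $dp/p$ gives the identity. ∎

For variables $y^i_v\in[0,1]$, put $Z_i(\theta)=\{v:y^i_v>\theta\}$. The Lovász relaxation of Sup-A is
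$$\begin{aligned}\text{maximize}\quad&\sum_{i=1}^k\int_0^1g_i(Z_i(\theta))\,d\theta\\ \text{subject to}\quad&\sum_{i=1}^ky^i_v=1\ \ (v\in V),\qquad y\ge0,\qquad y^i_v=0\ \ (i\notin L(v)).\end{aligned}\tag{CP}$$
Its objective is concave, and the ellipsoid method solves it in polynomial time from rational value oracles (see [6]). We round a feasible solution $y$ as in [14].

**Algorithm KT**

1. Set $U=V$.
2. Pick $(i,\theta)\in[k]\times[0,1]$ uniformly among the pairs with $Z_i(\theta)\cap U\ne\emptyset$.
3. Give label $i$ to the elements of $Z_i(\theta)\cap U$, and delete them from $U$.
4. If $U\ne\emptyset$, return to Step 2.

**Lemma 2.** *Suppose a set function $\Phi$ satisfies, for every $U\subseteq V$,*
$$\sum_i\int_0^1\Big[g_i(Z_i(\theta)\cap U)+\Phi(U\setminus Z_i(\theta))-\Phi(U)\Big]d\theta\ge0.\tag{3}$$
*Then Algorithm KT has expected value at least $\Phi(V)$. If $\Phi$ is computable in polynomial time, a labeling of value at least $\Phi(V)$ can be found deterministically in polynomial time.*

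*Proof.* Call $g_i(Z_i(\theta)\cap U)$ the gain of a round. Pairs whose sets miss $U$ contribute zero to Eq. (3). Hence the expected gain of each round is at least the expected decrease of $\Phi(U)$. Supermodular functions are superadditive on disjoint sets, so the final value is at least the total gain.

For the deterministic version, note that there are at most $k|V|$ essentially different choices in Step 2. At least one of them makes the bracket in Eq. (3) non-negative, and we take it. ∎

A *unique game* is a bipartite graph with a permutation $\pi_{uu'}$ of $[R]$ on each edge $uu'$, where $u$ is the left end. An assignment $\sigma$ of symbols in $[R]$ to the vertices satisfies this edge if $\sigma(u')=\pi_{uu'}(\sigma(u))$. The value of the game is the largest fraction of edges that an assignment satisfies.

**Theorem 3** ([19, Theorem 1.1])**.** *For every $\eta\in(0,\frac12)$ there is an $R$ such that it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.*

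## 3 The hard instances

Fix integers $q\ge2$, $k\ge q^3$ and $R\ge0$. The notation $o(1)$ refers to $q\to\infty$. It is uniform in $k$, in $R$, and in all games, strategies and labelings. It may depend on a fixed arity and on fixed terms.

### 3.1 Words and strategies

A *word* is a pair $(A,x)$, where $A$ is a $q$-subset of $[k]$ and $x\in A^R$. Its *slots* are the $q$ pairs $(i,x^{-1}(i))$ with $i\in A$.

We list the slots of a uniformly random word in uniformly random order as $s_j=(i_j,X_j)$, $j\in[q]$. Then $(i_1,\dots,i_q)$ is a uniform tuple of distinct labels. Independently of it, $(X_1,\dots,X_q)$ is the partition of $[R]$ that sends each coordinate to an independent uniform part.

A *strategy* $F$ picks, on the word $(A,x)$, the slot of label $i\in A$ with probability $F_i(A,x)$. It *abstains* with the remaining probability. For a function $G$ on $A^R$, let $D_\ell G(x)$ be the maximum minus the minimum of $G$ as coordinate $\ell$ of $x$ varies. The *sensitivity* of $F$ is
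$$\operatorname{sens}(F)=\mathbb E_{A,x}\max_{i\in A,\ \ell\in[R]}D_\ell F_i(A,x),$$
which is zero if $R=0$. We show that a strategy of small sensitivity cannot do better than picking the earliest point of a Poisson process.

Let $a(s)=\Pr[F\text{ picks }s_1\mid s_1=s]$. Let $a^*:[0,\infty)\to[0,1]$ be its non-increasing rearrangement. That is, $a^*$ vanishes beyond $q$, and for $t$ uniform on $[0,q]$ the value $a^*(t)$ has the law of $a(s_1)$. Thus $\int a^*=q\,\mathbb E\,a(s_1)$ is the probability that $F$ does not abstain.

Give slot $s_j$ the *score* $a(s_j)+\xi_j$, where the $\xi_j$ are uniform on $[0,q^{-2}]$ and independent of everything else. If this score is $\lambda$, the *clock* $t_j$ is $q$ times the probability that the score of a fresh random slot exceeds $\lambda$.

Each clock is uniform on $[0,q]$, and ties have probability zero. The quantiles of the score exceed those of $a$ by between $0$ and $q^{-2}$, so $|a(s_j)-a^*(t_j)|\le q^{-2}$ almost surely. Hence, for measurable $f:[0,q]\to[0,1]$,
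$$\sum_j\mathbb E\big[f(t_j)\,\mathbf 1\{F\text{ picks }s_j\}\big]=q\,\mathbb E[f(t_1)a(s_1)]=\int_0^q f\,a^*\pm\frac1q.\tag{4}$$

The following lemma is proved in Appendix A.

**Lemma 4.** *Let $\varphi:2^{[R]}\to[0,1]$ satisfy $\mathbb E\,\varphi(X_1)=t/q$ and $|\mathbb E[\varphi(X_1\cup\{\ell\})-\varphi(X_1\setminus\{\ell\})]|\le q^{-2}$ for all $\ell$. Then, for $0\le m\le q$,*
$$\mathbb E\,\Big|\,\mathbb E\Big[\prod_{j>m}(1-\varphi(X_j))\,\Big|\,X_1,\dots,X_m\Big]-(1-t/q)^{q-m}\Big|=O\big((1+t)q^{-1/4}\big).$$

**Lemma 5.** *If $\operatorname{sens}(F)\le q^{-4}$ and $0\le m\le2q/3$, then*
$$\mathbb E\,\sup_{t\ge0}\Big|\Pr\big[\min_{j>m}t_j>t\,\big|\,s_1,\dots,s_m\big]-e^{-(1-m/q)t}\Big|=o(1).$$

*Proof.* Fix $t$, and let $q>t$. A clock is at most $t$ exactly when its score reaches a certain threshold. So the probability $\psi(i,X)$ that the slot $(i,X)$ has clock at most $t$ is a $q^2$-Lipschitz function of $a(i,X)$. Put $\varphi(X)=\mathbb E_i\,\psi(i,X)$, which has mean $t/q$.

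Couple the words defining $a(i,X\cup\{\ell\})$ and $a(i,X\setminus\{\ell\})$ so that they differ only at coordinate $\ell$. This gives
$$\mathbb E\,|a(i,X\cup\{\ell\})-a(i,X\setminus\{\ell\})|\le\operatorname{sens}(F).$$
Hence $\varphi$ satisfies the hypothesis of Lemma 4.

Given $s_1,\dots,s_m$, the remaining labels are within total variation distance $q^2/k\le1/q$ of independent uniform labels. The conditional probability in the statement is therefore within $1/q$ of the conditional expectation in Lemma 4. This proves the estimate for each fixed $t$.

Both functions of $t$ are non-increasing with values in $[0,1]$, and the exponential has rate in $[\frac13,1]$. So for every $\delta>0$, the supremum exceeds by at most $\delta$ the maximum over a finite grid that does not depend on $q$. The lemma follows. ∎

We will use a simple fact twice. Suppose $\Delta$ is integrable and $\int_0^t\Delta\le\delta$ for all $t\ge0$. If $f:[0,\infty)\to[0,B]$ is non-increasing, then
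$$\int_0^\infty f\,\Delta\le B\delta,\tag{5}$$
because $f$ is a mixture of indicators of initial intervals, of total weight at most $B$.

**Lemma 6.** *Suppose $\operatorname{sens}(F)\le q^{-4}$, and $F$ abstains with probability $1-\gamma$. Then, uniformly in $t$,*
$$\int_0^ta^*\le1-e^{-t}+o(1).\tag{6}$$
*Moreover, every polynomial $H$ that is convex on $[0,1]$ and has $H(0)=0$ satisfies*
$$q\,\mathbb E\,H(a(s_1))\le\int_{1-\gamma}^1H(p)\,\frac{dp}p+\big(H'(1)-H'(0)\big)\,o(1).$$

*Proof.* By Eq. (4), $\int_0^ta^*\le\Pr[\min_jt_j\le t]+1/q$. Lemma 5 with $m=0$ then gives Eq. (6).

Let $a_0(t)=e^{-t}$ when $e^{-t}>1-\gamma$, and $a_0(t)=0$ otherwise. Then $\int_0^ta_0=\min\{1-e^{-t},\gamma\}$. Hence $\int_0^t(a^*-a_0)\le o(1)$ for all $t$, and $\int_0^\infty(a^*-a_0)=0$. By convexity,
$$\int_0^\infty\big(H(a^*)-H(a_0)\big)\le\int_0^\infty\big(H'(a^*)-H'(0)\big)(a^*-a_0).$$
Now apply Eq. (5), and substitute $p=e^{-t}$ in $\int H(a_0)$. ∎

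### 3.2 The tests

Take a unique game over $[R]$, and set $k=q^3$. The *elements* are the tuples $(u',A,x,c)$, where $u'$ is a right vertex, $(A,x)$ is a word, and $c\in[q^2]$.

To *read* the word $(A,x)$ at a left vertex $u$, we do the following.

1. Choose a uniform edge $uu'$ at $u$ and a uniform $c\in[q^2]$.
2. Obtain $x'$ from $x$ by resampling each coordinate uniformly from $A$, independently with probability $1/q$.
3. Return the element $(u',A,x'\circ\pi_{uu'}^{-1},c)$.

The experiment $\mathrm{Test}(m,d)$ chooses $u$ as the left end of a uniform edge. It samples $s_1,\dots,s_m$, called the *core*. Then, $d$ times independently, it completes the core to a random word and reads that word at $u$.

An outcome is *degenerate* if two of its $d$ elements coincide. This has probability at most $d^2/q^2$. For fixed $q,R,d$, all outcomes and their probabilities can be listed in polynomial time.

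Any assignment of labels in $[k]$ to the elements defines a strategy $F^u$ for each $u$. Namely, $F^u_i(A,x)$ is the probability that reading $(A,x)$ at $u$ returns an element labeled $i$. A label outside $A$ counts as abstaining. Call $u$ *good* if $\operatorname{sens}(F^u)\le q^{-5}$. The next lemma is proved in Appendix B.

**Lemma 7.** *For every $q$ there is an $\eta\in(0,q^{-2}]$, independent of $R$, with the following property. If the game has value at most $\eta$, then under every assignment of labels, $u$ is good with probability at least $1-1/q$.*

We use Theorem 3 with this $\eta$, and refer to its two cases as YES and NO.

In the YES case, let $\sigma$ satisfy a $1-\eta$ fraction of the edges. The *intended labeling* gives $(u',A,x,c)$ the label $x_{\sigma(u')}\in A$. Write $\ell=\sigma(u)$. A read along a satisfied edge returns an element labeled $x'_\ell$. This has two consequences.

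- **(Y1)** In $\mathrm{Test}(1,d)$, except with probability $3d/q^2$, all $d$ elements have label $i_1$ if $\ell\in X_1$, and none has label $i_1$ otherwise. Indeed, a read deviates only if its edge is unsatisfied, or if coordinate $\ell$ is resampled and its old or new symbol is $i_1$. Also, $\Pr[\ell\in X_1]=1/q$.
- **(Y2)** In $\mathrm{Test}(m,d)$, all elements have the same label with probability at least $m/q-2d/q$. Indeed, they agree if $\ell\in X_1\cup\dots\cup X_m$, all $d$ edges are satisfied, and coordinate $\ell$ is never resampled.

For integrality gaps we use the *trivial game*, which has one edge and $R=0$. There $u$ is always good, so every bound proved for the NO case applies. Its *uniform fractional solution* puts $y^i_v=1/q$ for each element $v=(u',A,x,c)$ and each $i\in A$.

## 4 The supermodular allocation (Sup-A) problem

Let $y$ be feasible for (CP), and define
$$\Phi(U)=\sum_i\int_0^1Pg_i(Z_i(\theta)\cap U)\,d\theta.$$
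This function is supermodular by Lemma 1. Hence, for every $Z$,
$$\Phi(U)-\Phi(U\setminus Z)\le\sum_{v\in Z\cap U}\big(\Phi(U)-\Phi(U\setminus\{v\})\big).$$
For each $v$, the pairs $(i,\theta)$ with $v\in Z_i(\theta)$ have total measure $\sum_iy^i_v=1$. Therefore
$$\sum_i\int_0^1\big(\Phi(U)-\Phi(U\setminus Z_i(\theta))\big)d\theta\le\sum_{v\in U}\big(\Phi(U)-\Phi(U\setminus\{v\})\big)=\sum_i\int_0^1g_i(Z_i(\theta)\cap U)\,d\theta,$$
where the equality is the identity of Lemma 1. This is Eq. (3).

Call an instance *explicit* if each $g_i$ is given as a sum of terms of bounded arity. Then $Pg_i$ and $\Phi$ are computable in polynomial time. In that case we may also obtain $y$ by solving (CP) for the supermodular functions $Pg_i$. Lemma 2 now yields the following theorem.

**Theorem 8.** *For every feasible $y$, Algorithm KT has expected value at least $\sum_i\int_0^1Pg_i(Z_i(\theta))\,d\theta$. On explicit instances this value can be reached deterministically. In particular, one can then find in polynomial time a labeling whose value is at least $\sum_iPg_i(S_i)$ for every labeling $(S_1,\dots,S_k)$.*

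We next show that this guarantee cannot be raised anywhere. Fix a rational supermodular function $h$ on $[r]$. In an *$h$-instance*, each $g_i$ is a non-negative combination of terms $S\mapsto h(\{j:v_j\in S\})$, where $v_1,\dots,v_r$ are distinct elements.

For any set function $b$ on $[r]$, let $\operatorname{val}_b$ be the value of a labeling when $h$ is replaced by $b$ in every term. An algorithm *attains* $b$ if, on every $h$-instance, it returns a labeling whose $\operatorname{val}_h$ is at least the maximum of $\operatorname{val}_b$.

**Theorem 9.** *If $b(T)\le Ph(T)$ for all $T\subseteq[r]$, then $b$ can be attained in polynomial time. Otherwise it is NP-hard to attain $b$, even with a constant number of labels.*

*Proof.* The first claim follows from Theorem 8 and Eq. (2).

For the second, use the elements of Section 3.2, and give $(u',A,x,c)$ the list $A$. For each non-degenerate outcome of $\mathrm{Test}(1,r)$, add to $g_{i_1}$ a term on its $r$ elements. The weight of this term is $q$ times the probability of the outcome. The omitted degenerate outcomes have total weight at most $r^2/q$.

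In the YES case, (Y1) shows that the intended labeling satisfies, for each fixed $b$,
$$\operatorname{val}_b=b([r])+o(1).\tag{7}$$

In the NO case, take any labeling, and put $H(p)=\mathbb E\,h([r]_p)$. Let $a_u$ be the function $a$ of the strategy $F^u$. Given $u$ and $s_1$, the $r$ elements are independent, and each has label $i_1$ with probability $a_u(s_1)$. Thus
$$\operatorname{val}_h=\mathbb E_u\big[q\,\mathbb E\,H(a_u(s_1))\big]+o(1).$$

The labeling respects the lists, so $F^u$ never abstains. For good $u$, Lemmas 1 and 6 bound the bracket by $\int_0^1H(p)\,dp/p+o(1)$. For every $u$, the bracket is at most $r\max|h|$, because $|H(p)|\le rp\max|h|$ and $q\,\mathbb E\,a_u=1$. Lemma 7 and Eq. (2) give
$$\operatorname{val}_h\le Ph([r])+o(1).\tag{8}$$

If $b([r])>Ph([r])$, then for a large constant $q$ an algorithm attaining $b$ distinguishes the two cases. If $b(T)>Ph(T)$ for another set $T$, apply the construction to the restriction of $h$ to $T$. Fill the other positions of each term with dummy elements whose only permitted label is a new label having no terms. ∎

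A *class* is a family of rational set functions, not all zero, that is closed under renaming elements, adding irrelevant elements, restricting to subsets, and taking non-negative rational combinations. For a class $\mathcal G$ of non-negative supermodular functions and a class $\mathcal F$ of non-negative submodular functions, define
$$\rho(\mathcal G)=\inf_{g\in\mathcal G,\ g(S)>0}\frac{Pg(S)}{g(S)},\qquad\tau(\mathcal F)=\sup_{f\in\mathcal F,\ Pf(S)>0}\frac{Pf(S)}{f(S)}\in[1,\infty].$$

**Theorem 10.** *Maximizing $\sum_ig_i(S_i)$ with all $g_i\in\mathcal G$ has approximation threshold $\rho(\mathcal G)$. Minimizing $\sum_if_i(S_i)$ with all $f_i\in\mathcal F$ has approximation threshold $\tau(\mathcal F)$. More precisely:*

1. *If the threshold is positive and finite, it is achieved in expectation from value oracles, and deterministically on explicit instances.*
2. *Every better constant ratio is NP-hard, even on explicit instances with no lists and a constant number of labels.*
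3. *The threshold equals the worst-case integrality gap of (CP).*

*Proof.* For the first claim, solve (CP) and apply Theorem 8, taking $g_i=-f_i$ for costs.

For the second claim, choose a function in the class and a set $S$ whose ratio is worse than the proposed constant. Let $h$ be the restriction of this function to $S$, negated in the case of costs. Eq. (7) with $b=h$, together with Eq. (8), gives the required gap.

It remains to remove the lists. Non-negative supermodular functions are monotone, and in our instances $g_i$ depends only on elements that list $i$. So for utilities, nothing is gained by violating a list. For costs, subadditivity shows that $\mathcal F$ contains a non-zero function of a single element. A large multiple of it penalizes each forbidden label.

For the third claim, use the trivial game. The uniform fractional solution has value $h([r])+o(1)$, while Eq. (8) bounds every labeling. Theorem 8 gives the reverse inequality. ∎

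Since $P$ is linear, it suffices to compute the ratio on terms that generate the class. Some examples follow. Here $w$ ranges over the non-negative additive functions, and $\phi$ is a fixed non-negative convex function with $\phi(0)=0$. The infima range over integers $s$ with $\phi(s)>0$.

| Objective | Generating terms | Threshold |
|---|---|---|
| utility | supermodular, on at most $r$ elements | $1/r$ |
| utility | $w(S)^\kappa$, for a real $\kappa\ge1$ | $1/\kappa$ |
| utility | $\phi(\lvert S\cap e\rvert)$ | $\inf_s\sum_{j=1}^s\frac{\phi(j)}{j\,\phi(s)}$ |
| utility | externalities $\mathbf 1\{v\in S\}\,\phi(\lvert S\cap e\rvert)$, with $v\notin e$ | $\inf_s\sum_{j=1}^s\frac{\phi(j)}{(s+1)\,\phi(s)}$ |
| cost | monotone submodular, on at most $r$ elements | $\sum_{j=1}^r1/j$ |
| cost | $w(S)^\kappa$, for $0<\kappa\le1$ | $1/\kappa$ |
| cost | $\min\{\lvert S\cap e\rvert,B\}$, with $\lvert e\rvert\le r$ and $B\in[r]$ | $1+\sum_{j=B+1}^r1/j$ |
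| cost | an edge costs $1$ if exactly one end is in $S$, and $c\in[0,2]$ if both are | $\frac12+\frac1c$ |

These values follow from Eqs. (1) and (2). For the powers, Jensen's inequality gives one direction, and many equal weights give the other. Irrational values can be approximated by rationals at an arbitrarily small loss in the ratio. The last row interpolates between exact solvability at $c=2$ and no constant ratio at $c=0$.

## 5 The supermodular multi-labeling (Sup-ML) problem

An instance of Sup-ML has *rank $r$* if $g$ is given as $g(S)=\sum_eh_e(S\cap e)$, where $|e|\le r$ and each $h_e$ is non-negative and supermodular. MHE has rank $2$, and MHV has rank $\Delta+1$. If $g(S)$ is the weight of the hyperedges inside $S$, the problem is *hypergraph multiway uncut*.

Fix $r\ge2$. Put $d=r-1$ and $J(z)=z/(r-dz)$ for $z\in[0,1]$. Writing $\bar z=r-dz$, we have
$$z+d\big(1-J(z)\big)=d+\frac{r+d-\bar z-rd/\bar z}{d}\le d+\frac{(\sqrt r-\sqrt d)^2}{d}=\frac1{\alpha_r}.\tag{9}$$
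Equality holds when $\bar z=\sqrt{rd}$, that is, at
$$z_0=\frac{\sqrt r}{d(\sqrt r+\sqrt d)}\le\min\Big\{\frac1d,\frac23\Big\}.$$

**Theorem 11.** *Sup-ML of rank $r$ has a deterministic $\alpha_r$-approximation with respect to the optimum of (CP).*

*Proof.* Every labeling collects $\sum_ig(T_i)\ge0$. So it suffices to work on the set $V_0$ of unlabeled elements, with $g_i(S)=g(S\cup T_i)-g(T_i)$. The term $h_e$ induces a non-negative supermodular term $h_{e,i}$ of $g_i$ on $e\cap V_0$. Call $e$ *full* if $|e\cap V_0|=r$. In that case $h_{e,i}=h_e$ for all $i$.

Let $y$ be optimal for (CP). For non-empty $Y\subseteq V_0$, let $M(Y)=\sum_i\max_{v\in Y}y^i_v\le|Y|$. This is the measure of the pairs $(i,\theta)$ for which $Z_i(\theta)$ meets $Y$. Writing $Y=Z_i(\theta)\cap e$ inside the integral, define
$$\Phi(U)=\sum_e\sum_i\int_0^1\mathbf 1\{\emptyset\ne Y\subseteq U\}\,\frac{h_{e,i}(Y)}{M(Y)}\,d\theta.$$
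A contribution to $\Phi(U)$ disappears exactly when a set meeting $Y$ is deleted. So the decrease of $\Phi$, integrated over all pairs, is the same expression without the denominator. This is at most $\sum_i\int_0^1g_i(Z_i(\theta)\cap U)\,d\theta$. Lemma 2 therefore gives a labeling of value at least $\Phi(V_0)$.

A second labeling gives all of $V_0$ the label $1$, and collects $h_e(e)$ from every full $e$. We return the better of the two. Its value is at least their average with weights $d\alpha_r$ and $1-d\alpha_r\ge0$.

Compare this average with the objective of (CP). Each set $Y$ with $|Y|\le d$ retains at least a fraction $\alpha_r$ of its contribution. Otherwise $Y=e$ is full. Such sets contribute $z\,h_e(e)$ in total, where $z=\sum_i\min_{v\in e}y^i_v$. We have $M(e)\le r-dz$, because the maximum of $r$ numbers is at most their sum minus $d$ times their minimum. So the average collects at least
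$$\big(d\alpha_rJ(z)+1-d\alpha_r\big)h_e(e)\ge\alpha_r\,z\,h_e(e),$$
by Eq. (9). ∎

For the matching bound, put $m=\lfloor z_0q\rfloor$, $z=m/q$ and $J=J(z)$. We construct an instance of hypergraph multiway uncut on the elements of Section 3.2, together with one terminal for each label. There are no lists.

- Each non-degenerate outcome of $\mathrm{Test}(1,d)$, together with the terminal of label $i_1$, forms a hyperedge. Its weight is $(1-J)dq$ times its probability.
- Each non-degenerate outcome of $\mathrm{Test}(m,r)$ forms a hyperedge. Its weight is its probability.

In the YES case, (Y1), (Y2) and Eq. (9) show that the intended labeling has value at least
$$(1-J)d+z-o(1)=1/\alpha_r-o(1).\tag{10}$$
For the trivial game, the uniform fractional solution has at least this value as well.

For the NO case, fix a labeling and a good $u$, and write $F=F^u$. Given the core $\omega=(s_1,\dots,s_m)$, let $c_j(\omega)$ be the probability that $F$ picks $s_j$, for $j\le m$. Let $\gamma(\omega)$ be the probability that it picks a slot outside the core, and $\nu(\omega)$ the probability that it abstains. Put
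$$C=\mathbb E\sum_{j\le m}c_j^r,\qquad N=\mathbb E\,\nu^r,\qquad Q=dq\,\mathbb E\,a(s_1)^d=d\int(a^*)^d.$$

Conditioned on $u$, hyperedges of the first kind contribute at most $(1-J)Q$. Those of the second kind contribute at most $C+N+rq/k$. Indeed, their elements are independent given the core, so $C$ accounts for agreement on a core label and $N$ for all reads abstaining. Any other agreement requires the word of some read to contain the non-core label of the cyclically next element. For each read this has probability at most $q/k$.

**Lemma 12.** $C\le J(1-N)+o(1)$.

*Proof.* Given $\omega$, the other slots form a random word with $q-m\ge q/3$ slots. It uses the remaining coordinates and the remaining $k-m\ge(q-m)^3$ labels. On such words $F$ induces a strategy $F^\omega$, in which picking a core slot counts as abstaining. Let $a^\omega$ be its function $a$.

We have $\mathbb E\operatorname{sens}(F^\omega)\le\operatorname{sens}(F)\le q^{-5}$. So Lemma 6 applies to $F^\omega$, except for a set of cores of probability at most $1/q$. For every core, $(q-m)\,\mathbb E\,(a^\omega)^r\le1$. Taking $H(p)=p^r$ and averaging over $\omega$, we get
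$$r(q-m)\,\mathbb E\,a^\omega(s_{m+1})^r\le1-\mathbb E(1-\gamma)^r+o(1)\le1-C-N+o(1).$$
The last step uses $1-\gamma=\sum_jc_j+\nu$. By exchangeability of the slots and Jensen's inequality,
$$\mathbb E\,a^\omega(s_{m+1})^r=\mathbb E\Pr[F\text{ picks }s_1\mid s_1,\dots,s_{m+1}]^r\ge\mathbb E\,c_1^r=C/m.$$
The lemma follows, since $1+r(q-m)/m=1/J$. ∎

**Lemma 13.** $N+Q\le1+o(1)$.

*Proof.* If $d=1$, then $Q=1-\mathbb E\,\nu$ and $N\le\mathbb E\,\nu$. So assume $d\ge2$.

Let $t_{\rm in}$ and $t_{\rm out}$ be the smallest clocks inside and outside the core, and let $t_*$ be their minimum. Put $\beta=(d-z)/(1-z)$, which lies in $(1,r]$ because $z\le1/d$. Define
$$W=\begin{cases}\beta\,e^{-(d-1)t_*}&\text{if }t_{\rm out}<t_{\rm in},\\ e^{-(d-1)t_*}&\text{otherwise.}\end{cases}$$
Given the word, the clocks of its slots and the choice of $F$, the order of the slots is uniform. So the earliest slot lies in the core with probability $z$, and the conditional mean of $W$ is $d\,e^{-(d-1)t_*}$. By Lemma 5 with an empty core, $\mathbb E\,W=1+o(1)$. We split this expectation according to whether $F$ abstains.

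The clock of a picked slot is at least $t_*$. Hence Eq. (4) gives
$$\mathbb E[W\,\mathbf 1\{F\text{ picks a slot}\}]\ge d\int_0^\infty e^{-(d-1)t}a^*(t)\,dt-o(1).$$
By convexity of $x^{d-1}$,
$$a^*\big((a^*)^{d-1}-e^{-(d-1)t}\big)\le(d-1)(a^*)^{d-1}(a^*-e^{-t}).$$
By Eqs. (5) and (6), the integral of the right side is at most $o(1)$. So this part of $\mathbb E\,W$ is at least $Q-o(1)$.

For the other part, condition on the core and its clocks, and put $\lambda=\beta\nu^{\beta-1}$. Under this conditioning,
$$\mathbb E[W\,\mathbf 1\{F\text{ abstains}\}]\ge\lambda\nu-\mathbb E(\lambda-W)_+.$$
The quantity $(\lambda-W)_+$ is a monotone function of $t_{\rm out}$ with values in $[0,r]$. By Lemma 5, replacing $t_{\rm out}$ by an exponential variable of rate $1-z$ changes its expectation by $o(1)$, on average over the conditioning.

After this replacement, $X=e^{-(1-z)t_{\rm out}}$ is uniform on $[0,1]$. Put $x_0=e^{-(1-z)t_{\rm in}}$, and note that $(1-z)(\beta-1)=d-1$. If $X>x_0$, then $W=\beta X^{\beta-1}$. Otherwise $W=x_0^{\beta-1}$, which is the mean of $\beta X^{\beta-1}$ given $X\le x_0$. By Jensen's inequality,
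$$\mathbb E(\lambda-W)_+\le\mathbb E(\lambda-\beta X^{\beta-1})_+=\lambda\nu-\nu^\beta.$$
So this part of $\mathbb E\,W$ is at least $\mathbb E\,\nu^\beta-o(1)\ge N-o(1)$. ∎

By the two lemmas, a good $u$ contributes at most
$$C+N+(1-J)Q+o(1)\le J+(1-J)(N+Q)+o(1)\le1+o(1).$$
Every $u$ contributes at most $1+d$. By Lemma 7, every labeling therefore has value at most $1+o(1)$ in the NO case. The same bound holds for the trivial game. Comparing with Eq. (10) and using Theorem 11, we obtain the following theorem.

**Theorem 14.** *For every $r\ge2$ and $\epsilon>0$, it is NP-hard to approximate Sup-ML of rank $r$ within $\alpha_r+\epsilon$. This holds even for hypergraph multiway uncut with a constant number of terminals. The integrality gap of (CP) on rank-$r$ instances is exactly $\alpha_r$.*

## 6 Conclusions

When the number of labels is unrestricted, the Hart–Mas-Colell potential determines the approximability of every class of supermodular utilities and every class of submodular costs. For Sup-ML, where the labels share one function, we determined the threshold at every rank. In all these cases, rounding the Lovász relaxation is optimal.

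Two questions remain open here. Our hard instances use a number of labels that grows as the ratio approaches the threshold, so they do not determine the threshold for a given small $k$. Also, for a shared function we have classified the instances by rank, but not by an arbitrary family of terms.

## Appendix A. Proof of Lemma 4

Put $\mu=t/q$ and $\chi_\ell(X)=(q\,\mathbf 1\{\ell\in X\}-1)/\sqrt{q-1}$. The products $\chi_S=\prod_{\ell\in S}\chi_\ell$ form an orthonormal basis for the law of $X_1$. Write $\varphi=\sum_S\hat\varphi(S)\chi_S$. Let $\Lambda=\sum_\ell\hat\varphi(\{\ell\})\chi_\ell$ be the linear part, and let $w=\mathbb E\,\Lambda^2$.

The coefficient $\hat\varphi(\{\ell\})$ is $\sqrt{q-1}/q$ times the expected difference in the hypothesis, so its square is at most $q^{-5}$. Also $\mathbb E\,\chi_\ell^4\le q$. By independence, $\mathbb E\,\Lambda^4\le3w^2+q^{-4}w$. Hölder's inequality gives
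$$w=\mathbb E[\varphi\Lambda]\le\mu^{3/4}(3w^2+q^{-4}w)^{1/4}.$$
Hence $w\le\max\{q^{-4},2\mu^{3/2}\}$.

For $0\le j<q$, let $\varphi_j=\mathbb E[\varphi(X_{j+1})\mid X_1,\dots,X_j]$. Under this conditioning, the coordinates join $X_{j+1}$ independently. A coordinate joins with probability $0$ if it is already used, and with probability $1/(q-j)$ otherwise. So $\varphi_j=\sum_S\hat\varphi(S)\prod_{\ell\in S}\zeta_\ell$, where $\zeta_\ell$ is the conditional mean of $\chi_\ell(X_{j+1})$.

The $\zeta_\ell$ are independent, with mean zero and variance
$$\frac{j}{(q-1)(q-j)}\le\frac1{q-j}.$$
Since $\sum_S\hat\varphi(S)^2=\mathbb E\,\varphi^2\le\mu$, we get
$$\mathbb E(\varphi_j-\mu)^2\le\frac{w}{q-j}+\frac{\mu}{(q-j)^2}.$$

For $j\ge m$, put $\Pi_j=\prod_{m<j'\le j}(1-\varphi(X_{j'}))\in[0,1]$. Then
$$\mathbb E[\Pi_{j+1}\mid X_1,\dots,X_j]=(1-\mu)\Pi_j-\Pi_j(\varphi_j-\mu).$$
Take expectations given $X_1,\dots,X_m$, and iterate from $\Pi_m=1$. The quantity in the lemma is then at most
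$$\sum_{j<q}\mathbb E|\varphi_j-\mu|\le2\sqrt{qw}+\sqrt\mu\,(1+\ln q)=O\big((1+t)q^{-1/4}\big).\qquad∎$$

## Appendix B. Proof of Lemma 7

Work on $A^R$ with the uniform measure, where $|A|=q$. Let $\mathsf T_\varrho$ be the noise operator that resamples each coordinate with probability $1-\varrho$. Let $\mathsf L_\ell G=G-\mathbb E_{x_\ell}G$. These operators commute.

We use the general hypercontractivity theorem [18, Chapter 10]. It states that $\|\mathsf T_\varrho G\|_\kappa\le\|G\|_2$ whenever $\kappa>2$ and $0\le\varrho\le q^{1/\kappa-1/2}/\sqrt{\kappa-1}$. Take $\varrho=\sqrt{1-1/q}$. Choose $\kappa\in(2,4]$, depending only on $q$, for which this condition holds.

Fix $A$ and $i\in A$. For a right vertex $u'$, let $G_{u'}(x)$ be the fraction of the $c\in[q^2]$ for which $(u',A,x,c)$ is labeled $i$. For a left vertex $u$, let $G_u(x)=\mathbb E_{u'}G_{u'}(x\circ\pi_{uu'}^{-1})$, averaging over the neighbors of $u$. Then $F^u_i(A,\cdot)=\mathsf T_\varrho\mathsf T_\varrho G_u$.

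For a vertex $v$ on either side, put $I_v(\ell)=\|\mathsf L_\ell\mathsf T_\varrho G_v\|_2^2$. Since $\|G_v\|_2\le1$, the orthogonal decomposition by degree gives
$$\sum_\ell I_v(\ell)\le\max_{j\ge0}\,j(1-1/q)^j\le q.$$
By convexity, $I_u(\ell)\le\mathbb E_{u'}I_{u'}(\pi_{uu'}(\ell))$.

Assign symbols to the vertices independently, so that $v$ receives $\ell$ with probability at least $I_v(\ell)/q$. The game has value at most $\eta$, so
$$\eta\ge q^{-2}\,\mathbb E_{uu'}\sum_\ell I_u(\ell)\,I_{u'}(\pi_{uu'}(\ell))\ge q^{-2}\,\mathbb E_u\max_\ell I_u(\ell)^2.$$

For any function $G$, the value $D_\ell G(x)$ is at most twice the largest of the $q$ values of $|\mathsf L_\ell G|$ obtained by varying $x_\ell$. Hence $\mathbb E(D_\ell G)^\kappa\le2^\kappa q\,\|\mathsf L_\ell G\|_\kappa^\kappa$. Hypercontractivity and Jensen's inequality now give
$$\mathbb E_{u,x}\max_\ell\big(D_\ell F^u_i(A,x)\big)^\kappa\le2^\kappa q\,\mathbb E_u\sum_\ell I_u(\ell)^{\kappa/2}\le2^\kappa q^2\,(q^2\eta)^{(\kappa-2)/4}.$$

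This bound does not depend on $R$, and it tends to zero with $\eta$. Take $\kappa$-th roots, sum over the $q$ labels $i\in A$, and average over $A$. For small enough $\eta$ we obtain $\mathbb E_u\operatorname{sens}(F^u)\le q^{-6}$. Markov's inequality completes the proof. ∎
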